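# Rewriting Horn-$\mathcal{ALCHIQ}$ OBDA Specifications into DL-Lite$_{\mathcal R}$: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In ontology-based data access (OBDA), a relational database is queried through an ontology to which it is tied by a mapping. Botoeva et al. (2016) gave an algorithm that turns a specification with a Horn-$\mathcal{ALCHIQ}$ TBox into a DL-Lite$_{\mathcal R}$ TBox and a possibly infinite mapping. Their main theorem states that it preserves the answers to conjunctive queries over the original signature. As printed, the theorem is false, and we give a counterexample with five axioms. We prove the theorem after one amendment: the fresh roles of the algorithm receive domain axioms as well as range axioms. The proof builds a model under a single invariant and assumes no results on canonical models. We also characterize the TBoxes for which the unamended algorithm is correct under all mappings. They include those whose number-restricted roles have no sub-roles, and hence all Horn-$\mathcal{ALCHI}$ TBoxes. All input TBoxes are in normal form, with non-empty conjunctions of concept names on the left of concept inclusions.

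## 1 Introduction

Ontology-based data access (OBDA) lets users query a relational database in the vocabulary of an ontology, whose concepts and roles are populated from the data by a mapping. The ontology is usually confined to DL-Lite$_{\mathcal R}$, because queries can then be translated into SQL (Calvanese et al. 2007). Botoeva et al. (2016) proposed to accommodate the richer logic Horn-$\mathcal{ALCHIQ}$ by moving part of the ontology into the mapping. Their algorithm $\mathsf{RewObda}$ returns a DL-Lite$_{\mathcal R}$ TBox and a possibly infinite mapping. Their main result, Theorem 6, states that the output and the input give the same answers to every conjunctive query over the original signature.

For an example, take a business register in which every sole proprietorship has an owner and a manager. Both count as representatives, and a sole proprietorship has at most one representative. If the database lists a sole proprietorship $a$ and nothing else, then $a$ is a certain answer to the query for firms managed by one of their owners. $\mathsf{RewObda}$ introduces one fresh role leading to the owner and another leading to the manager. It records where these roles end, but not that they start in a sole proprietorship. Nothing in its output forces them to meet, and the answer $a$ is lost.

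The printed theorem therefore cannot be proved. Our aim is to give a short proof of its corrected form, and to determine how much of the printed form survives. For TBoxes in the normal form of Section 2, we show the following.

1. If the algorithm also records where each fresh role starts, the theorem holds for every Horn-$\mathcal{ALCHIQ}$ TBox and every mapping. The amendment needs no further symbols.
2. The same proof applies to the unamended algorithm for exactly those TBoxes on which that algorithm is correct under all mappings.
3. These include all TBoxes in which number-restricted roles have no sub-roles.

The original argument takes the existence and the shape of canonical models as known, uses six auxiliary lemmas, and compares four canonical models. Ours has two lemmas and constructs the model it needs. Its invariant is that any two adjacent elements already carry all concept names and connecting roles that their own labels imply. We add a successor only when one is missing, so labels never change and elements are never merged. Number restrictions are then checked by one argument, whether the competing successor is a parent, a child, or a named individual.

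Several ingredients are known. Choosing successors with maximal entailed types is a standard way to build universal models. It appears in Jung et al. (2020), who exclude sub-roles of functional roles, and in Lutz and Przybyłko (2023), who allow them. Eiter et al. (2012) and Carral, Dragoste, and Krötzsch (2018) account for merged successors with role conjunctions. Our triples resemble the dominoes of Rudolph, Krötzsch, and Hitzler (2012), and closing them under entailment parallels the derived guarded rules of Bárány, Benedikt, and ten Cate (2018). The amendment follows the idea behind the linearization of guarded rules, where a fresh predicate records the whole type of a tuple (Gottlob, Manna, and Pieris 2014; Amarilli and Benedikt 2026). What we add is the short verification, the counterexample, and the analysis of the unamended algorithm. We know of no earlier report of the error.

Section 2 fixes notation. Section 3 presents the algorithm, the counterexample, and the corrected theorem. Section 4 treats the unamended algorithm, and Section 5 concludes. The proofs of the theorems are in the appendix.

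## 2 Preliminaries

We work in the setting of Botoeva et al. (2016).

### 2.1 Ontologies

A *role* is a role name $P$ or its inverse $P^-$. A *conjunction* is a finite set of concept names, read as their intersection. A Horn-$\mathcal{ALCHIQ}$ TBox in *normal form* is a finite set of *role inclusions* (RIs) $R_1\sqsubseteq R_2$, *role disjointness axioms* $R_1\sqcap R_2\sqsubseteq\bot$, and *concept inclusions* (CIs)
$$s\sqsubseteq\bot,\qquad s\sqsubseteq A,\qquad s\sqsubseteq\forall R.A,\qquad s\sqsubseteq\exists R.A,\qquad s\sqsubseteq{\le}1\,R.A,$$
where $s$ is a non-empty conjunction and $A$ is a concept name. CIs of the last form are *number restrictions*. In the last two forms we also admit $A=\top$, and then read a condition $A\in t$ as true. All input TBoxes are in normal form. Remark 10 discusses empty left-hand sides.

A *basic concept* is a concept name or a concept $\exists R$, short for $\exists R.\top$. A DL-Lite$_{\mathcal R}$ TBox consists of inclusions and disjointness axioms between two basic concepts or between two roles.

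An *ABox* $\mathcal A$ is a finite set of *facts* $A(a)$ and $P(a,b)$, and $\mathsf{Ind}(\mathcal A)$ is its set of individuals. Individuals are interpreted as themselves, so the unique name assumption holds. We write $\mathsf{sig}(\mathcal T)$ for the set of concept and role names in $\mathcal T$.

### 2.2 OBDA and Mappings

An *OBDA specification* $\langle\mathcal T,\mathcal M,\mathcal S\rangle$ consists of a TBox, a mapping, and a relational schema. The mapping is a finite set of assertions $V(\vec x)\rightsquigarrow N(\vec x)$, where $V$ is a view defined by an arbitrary SQL query over $\mathcal S$ and $N\in\mathsf{sig}(\mathcal T)$. For a database instance $\mathcal D$, the *virtual ABox* $\mathcal A_{\mathcal M,\mathcal D}$ consists of the facts $N(\vec a)$ such that $\vec a$ is in the view of an assertion for $N$. The same definition applies to infinite mappings.

### 2.3 Query Answering

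A *conjunctive query* (CQ) $q(\vec x)$ is an existentially quantified, non-empty conjunction of atoms. Its *certain answers* over $\langle\mathcal T,\mathcal A\rangle$ are the tuples over $\mathsf{Ind}(\mathcal A)$ that satisfy it in every model of $\langle\mathcal T,\mathcal A\rangle$.

Two specifications $\langle\mathcal T,\mathcal M,\mathcal S\rangle$ and $\langle\mathcal T',\mathcal M',\mathcal S\rangle$ are *$\Sigma$-CQ inseparable* if, for every $\mathcal D$, every CQ over $\Sigma$ has the same certain answers over $\langle\mathcal T,\mathcal A_{\mathcal M,\mathcal D}\rangle$ and over $\langle\mathcal T',\mathcal A_{\mathcal M',\mathcal D}\rangle$.

## 3 Rewriting OBDA Specifications

We now recall the algorithm, show where it fails, and amend it.

### 3.1 ET-mappings

The algorithm presupposes a *Datalog translation* $\Pi_{\mathcal T}$ of a TBox $\mathcal T$. This is a Datalog program, possibly with inequalities, that derives from each ABox $\mathcal A$ over $\mathsf{sig}(\mathcal T)$ exactly those facts over $\mathsf{sig}(\mathcal T)$ and $\mathsf{Ind}(\mathcal A)$ that $\langle\mathcal T,\mathcal A\rangle$ entails. In particular, auxiliary rules derive all such facts in case of inconsistency. Such programs exist for Horn-$\mathcal{ALCHIQ}$ (Hustadt, Motik, and Sattler 2005; Eiter et al. 2012), as we reprove in Remark 9.

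Read a mapping $\mathcal M$ as a set of Datalog rules. Unfolding a predicate $N$ in $\Pi_{\mathcal T}\cup\mathcal M$ down to the views gives a possibly infinite set of CQs $\varphi$ with inequalities, whose union computes the same facts about $N$ as the program (Cosmadakis et al. 1988). The *ET-mapping* $\mathsf{etm}_{\mathcal T}(\mathcal M)$ consists of all the resulting assertions $\varphi\rightsquigarrow N$ with $N\in\mathsf{sig}(\mathcal T)$. The rules of $\mathcal M$ produce $\mathcal A_{\mathcal M,\mathcal D}$, and those of $\Pi_{\mathcal T}$ produce its consequences. Hence
$$\mathcal A_{\mathsf{etm}_{\mathcal T}(\mathcal M),\mathcal D}=\{\text{facts over }\mathsf{sig}(\mathcal T)\text{ and }\mathsf{Ind}(\mathcal A_{\mathcal M,\mathcal D})\text{ entailed by }\langle\mathcal T,\mathcal A_{\mathcal M,\mathcal D}\rangle\}.\tag{1}$$

### 3.2 The Rewriting Algorithm

Fix a Horn-$\mathcal{ALCHIQ}$ TBox $\mathcal T$ and let $\Sigma=\mathsf{sig}(\mathcal T)$. Figure 1 shows the algorithm $\mathsf{RewObda}$ of Botoeva et al. and its amended version $\mathsf{RewObda}^d$. The range and domain axioms of Step 2 abbreviate $\top\sqsubseteq\forall P.A$ and $\top\sqsubseteq\forall P^-.A$.

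> **Input:** $\mathcal T$ and a mapping $\mathcal M$.
> **Output:** a DL-Lite$_{\mathcal R}$ TBox $\mathcal T_r$ and an ET-mapping $\mathcal M_c$.
>
> **Step 1.** Form $\mathcal T_1$ by adding to $\mathcal T$ every CI $t\sqsubseteq\exists R.t'$ over $\Sigma$ that it entails, where $t\ne\emptyset$ and $t'$ are conjunctions.
>
> **Step 2.** Form $\mathcal T_2$ by replacing each CI $t\sqsubseteq\exists R.t'$ of $\mathcal T_1$ with
> $$t\sqsubseteq\exists P,\qquad P\sqsubseteq R,\qquad \exists P^-\sqsubseteq A\quad(A\in t'),$$
> where $P=P_{t,R,t'}$ is a fresh role name. *In $\mathsf{RewObda}^d$ only, also add the domain axioms $\exists P\sqsubseteq A$ for $A\in t$.*
>
> **Step 3.** Form $\mathcal T_3$ by adding $A_t\equiv t$, with a fresh concept name $A_t$, for each conjunction $t$ in $\mathcal T_2$. For $t=\{A\}$, let $A_t=A$.
>
> **Step 4.** Return $\mathcal M_c=\mathsf{etm}_{\mathcal T_3}(\mathcal M)$ and the set $\mathcal T_r$ of all DL-Lite$_{\mathcal R}$ consequences of $\mathcal T_3$ over $\mathsf{sig}(\mathcal T_3)$.

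*Figure 1: The algorithms $\mathsf{RewObda}$ and $\mathsf{RewObda}^d$.*

In both versions $\mathcal T_3\models\mathcal T$, since each replaced CI follows from its replacement. Conversely, expand an interpretation $\mathcal I$ of $\Sigma$ to $\hat{\mathcal I}$ by setting
$$A_t^{\hat{\mathcal I}}=t^{\mathcal I},\qquad P_{t,R,t'}^{\hat{\mathcal I}}=R^{\mathcal I}\cap\big(t^{\mathcal I}\times (t')^{\mathcal I}\big).\tag{2}$$
If $\mathcal I\models\mathcal T$, then $\mathcal I\models\mathcal T_1$, and so $\hat{\mathcal I}\models\mathcal T_3$ in both versions.

The business register of Section 1 shows that $\mathsf{RewObda}$ loses answers.

**Example 1.** Let $\mathcal M=\{V(x)\rightsquigarrow A(x)\}$, let $\mathcal D=\{V(a)\}$, and let
$$\mathcal T=\{A\sqsubseteq\exists R.B,\ \ A\sqsubseteq\exists S.B,\ \ R\sqsubseteq U,\ \ S\sqsubseteq U,\ \ A\sqsubseteq{\le}1\,U.B\}.$$
Then $a$ is a certain answer to $q(x)=\exists y.\,R(x,y)\wedge S(x,y)$. Run $\mathsf{RewObda}$, and consider the following interpretations.

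| | domain | $A$ | $B$ | $R$ | $S$ | $U$ |
|---|---|---|---|---|---|---|
| $\mathcal I$ | $a,b$ | $a$ | $b$ | $(a,b)$ | $(a,b)$ | $(a,b)$ |
| $\mathcal J$ | $a,b,c$ | $a$ | $b,c$ | $(a,b)$ | $(a,c)$ | $(a,b),(a,c)$ |

The query $q(a)$ is false in $\hat{\mathcal J}$. We check that $\hat{\mathcal J}$ is nevertheless a model of $\langle\mathcal T_r,\mathcal A_{\mathcal M_c,\mathcal D}\rangle$.

First, $\hat{\mathcal I}$ is a model of $\langle\mathcal T_3,\{A(a)\}\rangle$ with no loop at $a$, and $a$ satisfies the same basic concepts in $\hat{\mathcal I}$ and $\hat{\mathcal J}$. So $\hat{\mathcal J}$ satisfies the concept axioms of $\mathcal T_r$ at $a$, and by (1) it satisfies $\mathcal A_{\mathcal M_c,\mathcal D}$.

Second, every existential CI of $\mathcal T_1$ has $A$ on its left, because a single isolated element of $B$ is a model of $\mathcal T$. Removing $a$ from $A$ in $\hat{\mathcal J}$, while keeping all roles, therefore gives a model of $\mathcal T_3$. This model has the same roles as $\hat{\mathcal J}$, and the same basic concepts at $b$ and $c$. So the role axioms of $\mathcal T_r$ hold in $\hat{\mathcal J}$, and its concept axioms hold at $b$ and $c$. ∎

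The example refutes Theorem 6 of Botoeva et al., and also Lemma 13 of their extended version. The proof of that lemma overlooks that an edge generated by a fresh role may carry roles other than its super-roles. With the domain axiom, $\mathcal T_3$ entails $P_{\{A\},R,\{B\}}\sqsubseteq S$, and the answer is recovered.

### 3.3 Closed Triples

A *triple* $\tau=(t,\rho,t')$ consists of two conjunctions $t,t'$ and a set $\rho$ of roles, all over $\Sigma$. We identify it with the set of atoms
$$A(x)\ \ (A\in t),\qquad S(x,y)\ \ (S\in\rho),\qquad A(y)\ \ (A\in t').$$
In an interpretation, the *triple of* a pair $(d,e)$ consists of all atoms of these forms that hold for $x=d$ and $y=e$. Here $d=e$ is allowed. Its first component is the *type* $\mathsf{tp}(d)$ of $d$.

The *closure* of $\tau$ consists of all atoms of these forms that follow from $\mathcal T$ and $\tau$. A triple is *closed* if it equals its closure and is satisfiable in a model of $\mathcal T$. Likewise, a conjunction is *closed* if it is satisfiable in a model of $\mathcal T$ and contains every concept name of $\Sigma$ that it implies under $\mathcal T$. If the triple of $(d,e)$ is closed, then so are the triple of $(e,d)$ and the types of $d$ and $e$.

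**Definition 2.** Let $t$ be a closed conjunction, and let $s\sqsubseteq\exists R.A$ be a CI of $\mathcal T$ with $s\subseteq t$. Let $t'$ be a maximal conjunction over $\Sigma$ such that $A\in t'$ and $\mathcal T\models t\sqsubseteq\exists R.t'$. The closure of $(t,\{R\},t')$ is a *generating triple* for $t$ and this CI.

Let $\tau$ be this closure. As $\mathcal T\models t\sqsubseteq\exists R.t'$, we have:
$$\text{in a model of }\mathcal T,\text{ for each instance }u\text{ of }t\text{ there is a }v\text{ such that }(u,v)\text{ satisfies }\tau.\tag{3}$$
Since $t$ is satisfiable, $\tau$ is satisfiable and hence closed. By (3), taking the closure adds nothing to $t$, which is closed, and nothing to $t'$, which is maximal. Thus $\tau=(t,\rho,t')$ for some $\rho$ containing $R$.

**Definition 3.** $\mathcal T_3$ *covers* a generating triple $(t,\rho,t')$ if, for some role $Q$ over $\mathsf{sig}(\mathcal T_3)$, it entails
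$$t\sqsubseteq\exists Q,\qquad Q\sqsubseteq S\ \ (S\in\rho),\qquad \exists Q^-\sqsubseteq A\ \ (A\in t').$$

Generating triples suffice to grow a model of $\mathcal T$ from the entailed facts. If they are covered, each step of this growth can be repeated in any model of the output. The domain axioms ensure that they are covered, which gives the corrected theorem.

**Theorem 4.** *For every OBDA specification $\langle\mathcal T,\mathcal M,\mathcal S\rangle$ with a Horn-$\mathcal{ALCHIQ}$ TBox in normal form, the output $\langle\mathcal T_r,\mathcal M_c,\mathcal S\rangle$ of the amended algorithm $\mathsf{RewObda}^d$ is $\mathsf{sig}(\mathcal T)$-CQ inseparable from $\langle\mathcal T,\mathcal M,\mathcal S\rangle$.*

## 4 Rewriting without Domain Axioms

Call $\mathsf{RewObda}$ *correct for* $\mathcal T$ if, for every mapping and schema, its output is $\mathsf{sig}(\mathcal T)$-CQ inseparable from its input. The proof of Theorem 4 uses the domain axioms only to obtain covering. Covering is also necessary, so that proof reaches every TBox for which the printed theorem is true.

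**Theorem 5.** *Let $\mathcal T$ be a Horn-$\mathcal{ALCHIQ}$ TBox in normal form. Then $\mathsf{RewObda}$ is correct for $\mathcal T$ if and only if the TBox $\mathcal T_3$ that it computes covers every generating triple.*

Example 1 relies on a number-restricted role with sub-roles. Every counterexample has this feature.

**Theorem 6.** *Let $\mathcal T$ be a Horn-$\mathcal{ALCHIQ}$ TBox in normal form with no RI $R_1\sqsubseteq R_2$ such that $R_2$ or $R_2^-$ occurs in a number restriction. Then $\mathsf{RewObda}$ is correct for $\mathcal T$.*

In particular, the printed theorem holds for TBoxes without number restrictions, and for TBoxes without RIs.

## 5 Conclusions

The rewriting of Botoeva et al. preserves CQ answers for Horn-$\mathcal{ALCHIQ}$ TBoxes in normal form once its fresh roles have domain axioms. Without these axioms it can lose answers, but only if a number-restricted role has a sub-role. Both positive results rest on one construction, in which adjacent elements always have a closed triple. We have not re-examined the later results of their paper, or its implementation.

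## A Appendix

### A.1 Proof of Theorem 4

We first build the model. To *attach* a triple $(t,\rho,t')$ to an element $d$ of type $t$ is to add a fresh element $e$ of type $t'$, joined to $d$ by exactly the roles in $\rho$. Nothing changes among the old elements.

**Lemma 7.** *Let $\mathcal I_0$ be a finite interpretation of $\Sigma$ that satisfies the number restrictions of $\mathcal T$ and in which every pair has a closed triple. Then a finite or infinite sequence of attachments of generating triples extends $\mathcal I_0$ to a model $\mathcal I$ of $\mathcal T$.*

*Proof.* Call a pair a *link* if both its elements are in $\mathcal I_0$, or if one was created by an attachment to the other. As long as only generating triples are attached, every link has a closed triple. Every element lies in a link, so its type is closed, and roles hold only on links.

Process the elements in order of creation, starting with those of $\mathcal I_0$. For each element $d$, go through the existential CIs of $\mathcal T$ one at a time. If $d$ violates the CI at that moment, attach to $d$ a generating triple for $\mathsf{tp}(d)$ and this CI. Each element takes finitely many steps, so all are processed, and the limit $\mathcal I$ satisfies the existential CIs.

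An RI, a role disjointness axiom, or a CI with right-hand side $\bot$, $A$, or $\forall R.A$ says that some atoms of a triple imply another atom or a contradiction. A violation would thus occur on a link, and that link's triple would not be closed.

Finally, suppose that $d$ violates $s\sqsubseteq{\le}1\,S.B$, with distinct $S$-successors $e$ and $e'$ in $B$. By hypothesis, $d,e,e'$ are not all in $\mathcal I_0$. So the links $(d,e)$ and $(d,e')$ appeared at different times, say $(d,e')$ later. As $d$ existed by then, $e'$ was created by attaching a generating triple $\tau$ to $d$. This was done for some CI with right-hand side $\exists R.A$, at a moment when $e$ was present and $d$ had no $R$-successor in $A$.

Let $\sigma$ be the triple of $(d,e)$, and let $(u,v)$ satisfy $\sigma$ in any model of $\mathcal T$. By (3), some pair $(u,v')$ satisfies $\tau$. Both $v$ and $v'$ are $S$-successors of $u$ in $B$, and $u$ satisfies $s$, so $v=v'$. Thus $\mathcal T$ and $\sigma$ imply $\tau$. Since $\sigma$ is closed, it contains $R(x,y)$ and $A(y)$. So $e$ was already an $R$-successor of $d$ in $A$, a contradiction. ∎

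Next we map this model into an arbitrary model of the output.

**Lemma 8.** *For either algorithm of Figure 1, if $\mathcal T_3$ covers every generating triple, then $\langle\mathcal T,\mathcal M,\mathcal S\rangle$ and $\langle\mathcal T_r,\mathcal M_c,\mathcal S\rangle$ are $\Sigma$-CQ inseparable.*

*Proof.* Fix $\mathcal D$ and a CQ $q$ over $\Sigma$. Put $\mathcal A=\mathcal A_{\mathcal M,\mathcal D}$ and $\mathcal A_c=\mathcal A_{\mathcal M_c,\mathcal D}$. By (1), $\mathcal A_c$ consists of the facts entailed by $\langle\mathcal T_3,\mathcal A\rangle$. So it has the same individuals as $\mathcal A$, and it contains every fact entailed by $\langle\mathcal T,\mathcal A\rangle$.

**(a) Soundness.** By (2), each model of $\langle\mathcal T,\mathcal A\rangle$ expands to a model of $\langle\mathcal T_3,\mathcal A\rangle$, which satisfies $\mathcal T_r$ and $\mathcal A_c$. Hence every certain answer to $q$ over $\langle\mathcal T_r,\mathcal A_c\rangle$ is one over $\langle\mathcal T,\mathcal A\rangle$.

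**(b) Completeness.** Let $\vec a$ be a certain answer over $\langle\mathcal T,\mathcal A\rangle$. Then $\mathcal A\ne\emptyset$, since an interpretation in which all names are empty satisfies $\mathcal T$ and no CQ. If $\langle\mathcal T,\mathcal A\rangle$ is inconsistent, then $\mathcal A_c$ contains all facts over $\Sigma$ and $\mathsf{Ind}(\mathcal A)$, and so it entails $q(\vec a)$.

Otherwise, let $\mathcal I_0$ have domain $\mathsf{Ind}(\mathcal A)$ and satisfy exactly the $\Sigma$-facts entailed by $\langle\mathcal T,\mathcal A\rangle$. These facts hold together in some model, and their consequences are again entailed. Hence every pair has a closed triple and, by the unique name assumption, no number restriction is violated. Lemma 7 extends $\mathcal I_0$ to a model $\mathcal I$ of $\langle\mathcal T,\mathcal A\rangle$, and $\mathcal I\models q(\vec a)$.

Let $\mathcal J$ be any model of $\langle\mathcal T_r,\mathcal A_c\rangle$. Following the construction of $\mathcal I$, we define a map $h$ from $\mathcal I$ to $\mathcal J$ that preserves the roles over $\Sigma$ and satisfies
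$$h(d)\in C^{\mathcal J}\quad\text{for every concept name }C\in\mathsf{sig}(\mathcal T_3)\text{ with }\mathcal T_3\models\mathsf{tp}(d)\sqsubseteq C.\tag{4}$$
On $\mathcal I_0$, let $h$ be the identity. All the facts required are entailed by $\langle\mathcal T_3,\mathcal A\rangle$, so they are in $\mathcal A_c$.

Suppose that $e$ is created by attaching $(t,\rho,t')$ to $d$, and let $Q$ be a role as in Definition 3. By Definition 2, $t$ is the left-hand side of a CI of Step 1, so $A_t$ exists. The TBox $\mathcal T_3$ entails the DL-Lite$_{\mathcal R}$ axioms
$$A_t\sqsubseteq\exists Q,\qquad Q\sqsubseteq S\ \ (S\in\rho),\qquad \exists Q^-\sqsubseteq C\ \ (\text{whenever }\mathcal T_3\models t'\sqsubseteq C),$$
with $C$ ranging over its concept names. They belong to $\mathcal T_r$, so they hold in $\mathcal J$. By (4) and the first axiom, $h(d)$ has a $Q$-successor, which we take as $h(e)$. The other axioms show that the new roles are preserved and that (4) holds for $e$.

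Thus $h$ is a $\Sigma$-homomorphism that fixes the individuals, and $\mathcal J\models q(\vec a)$. ∎

**Theorem 4.** *For every OBDA specification $\langle\mathcal T,\mathcal M,\mathcal S\rangle$ with a Horn-$\mathcal{ALCHIQ}$ TBox in normal form, the output $\langle\mathcal T_r,\mathcal M_c,\mathcal S\rangle$ of the amended algorithm $\mathsf{RewObda}^d$ is $\mathsf{sig}(\mathcal T)$-CQ inseparable from $\langle\mathcal T,\mathcal M,\mathcal S\rangle$.*

*Proof.* Let a generating triple be the closure of $(t,\{R\},t')$, and let $P=P_{t,R,t'}$. Then $\mathcal T_3$ contains $t\sqsubseteq\exists P$. By the other axioms of Step 2, including the domain axioms, every $P$-edge in a model of $\mathcal T_3$ satisfies $(t,\{R\},t')$. As $\mathcal T_3\models\mathcal T$, the edge satisfies the closure as well. So the triple is covered, with $Q=P$, and Lemma 8 applies. ∎

**Remark 9.** Lemma 7 also yields the Datalog translation that the algorithm presupposes. Take the rules

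- $\alpha\leftarrow\tau$, for each triple $\tau$ and each atom $\alpha$ of its closure;
- $\bot\leftarrow\tau$, for each unsatisfiable triple $\tau$;
- $\bot\leftarrow s(x),S(x,y),B(y),S(x,z),B(z),y\ne z$, for each CI $s\sqsubseteq{\le}1\,S.B$.

Let all variables range over the individuals by means of an auxiliary predicate, and let $\bot$ derive all facts. These rules are sound. If they do not derive $\bot$ from a non-empty ABox, the derived facts form an interpretation to which Lemma 7 applies. It extends to a model with no further facts about the individuals, so the rules are complete. Lemma 7 never uses that left-hand sides are non-empty, so this argument also applies to $\mathcal T_3$.

**Remark 10.** Suppose that $\top$ is admitted as a left-hand side in $\mathcal T$ and in Step 1, and is named in Step 3 like any other conjunction. Then the proof of Theorem 4 applies unchanged to every database with a non-empty virtual ABox. Over the empty ABox only Boolean queries can have answers, and these need not be preserved: $\{\top\sqsubseteq A\}$ entails $\exists x.A(x)$, whereas no DL-Lite$_{\mathcal R}$ TBox does.

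### A.2 Proofs of Section 4

Here $\mathcal T_3$, $\mathcal T_r$, and $\mathcal M_c$ are computed by the unamended algorithm.

For the necessity in Theorem 5 we use the canonical model of DL-Lite$_{\mathcal R}$ (Calvanese et al. 2007), in the following form. Let $\langle\mathcal T',\mathcal A'\rangle$ be a consistent DL-Lite$_{\mathcal R}$ ontology with a single individual $a$ and no role facts. It has a model in which, for each neighbour $e$ of $a$, there is a role $Q$ such that:

- $\langle\mathcal T',\mathcal A'\rangle\models\exists Q(a)$;
- $\mathcal T'\models Q\sqsubseteq S$ for each role $S$ that holds on $(a,e)$;
- $\mathcal T'\models\exists Q^-\sqsubseteq A$ for each concept name $A$ that holds at $e$.

**Theorem 5.** *Let $\mathcal T$ be a Horn-$\mathcal{ALCHIQ}$ TBox in normal form. Then $\mathsf{RewObda}$ is correct for $\mathcal T$ if and only if the TBox $\mathcal T_3$ that it computes covers every generating triple.*

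*Proof.* Sufficiency is Lemma 8. For necessity, let $\tau=(t,\rho,t')$ be a generating triple. Take $\mathcal M=\{V(x)\rightsquigarrow A(x)\mid A\in t\}$ and $\mathcal D=\{V(a)\}$, and define $\mathcal A$ and $\mathcal A_c$ as in Lemma 8. By (3), $a$ is a certain answer to $\exists y.\,\tau(x,y)$ over $\langle\mathcal T,\mathcal A\rangle$. By correctness, it is one over $\langle\mathcal T_r,\mathcal A_c\rangle$.

Since $t$ is satisfiable, (2) gives a model of $\langle\mathcal T_3,\mathcal A\rangle$, so $\langle\mathcal T_r,\mathcal A_c\rangle$ is consistent. Take two copies $(u,0)$ and $(u,1)$ of each element $u$ of this model, with the concept names of $u$. Replace each edge $(u,v)$ by the edges $((u,i),(v,1-i))$ for $i=0,1$, and rename $(a,0)$ to $a$. For each role, the successors of $(u,i)$ correspond bijectively to those of $u$. The result is again a model of $\langle\mathcal T_3,\mathcal A\rangle$, and it has no loops. Hence $\mathcal A_c$ has no role facts.

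In the canonical model of $\langle\mathcal T_r,\mathcal A_c\rangle$, the witness for $y$ is a neighbour of $a$, because $\rho\neq\emptyset$. Let $Q$ be its role. Then $\mathcal T_r$, and hence $\mathcal T_3$, entails $Q\sqsubseteq S$ for $S\in\rho$ and $\exists Q^-\sqsubseteq A$ for $A\in t'$. Moreover, $\langle\mathcal T_3,\mathcal A\rangle$ entails $\mathcal T_r$ and $\mathcal A_c$, and therefore $\exists Q(a)$. This means that $\mathcal T_3\models t\sqsubseteq\exists Q$, so $\tau$ is covered. ∎

**Theorem 6.** *Let $\mathcal T$ be a Horn-$\mathcal{ALCHIQ}$ TBox in normal form with no RI $R_1\sqsubseteq R_2$ such that $R_2$ or $R_2^-$ occurs in a number restriction. Then $\mathsf{RewObda}$ is correct for $\mathcal T$.*

*Proof.* Let $\sqsubseteq^*$ be the least preorder on roles with $R_1\sqsubseteq^*R_2$ and $R_1^-\sqsubseteq^*R_2^-$ for each RI $R_1\sqsubseteq R_2$ of $\mathcal T$. Let the generating triple $(t,\rho,t')$ be the closure of $(t,\{R\},t')$. It suffices to show that $R\sqsubseteq^*S$ for all $S\in\rho$. The triple is then covered, with $Q=P_{t,R,t'}$, and Lemma 8 applies.

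Let $(u_0,v_0)$ satisfy the triple in a model $\mathcal I$ of $\mathcal T$. We separate parallel edges by a standard covering-graph construction. Give the role names $P\in\Sigma$ distinct positive integer weights $w(P)$, and put $w(P^-)=-w(P)$. Let $\mathcal I'$ have domain $\Delta^{\mathcal I}\times\mathbb Z$, let $(u,i)$ have the type of $u$, and set
$$S^{\mathcal I'}=\{((u,i),(v,i+w(Q)))\mid Q\sqsubseteq^*S,\ (u,v)\in Q^{\mathcal I},\ i\in\mathbb Z\}.$$
This definition respects inverses and satisfies the RIs.

The projection to $\mathcal I$ preserves types and roles. So $\mathcal I'$ satisfies the role disjointness axioms and the CIs with right-hand side $\bot$, $A$, or $\forall S.A$. Each $S$-successor $v$ of $u$ gives an $S$-successor $(v,i+w(S))$ of $(u,i)$, so the existential CIs hold. If $S$ occurs in a number restriction, then $Q\sqsubseteq^*S$ only for $Q=S$, so $(u,i)$ has no other $S$-successors. Hence the number restrictions hold too, and $\mathcal I'\models\mathcal T$.

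The pair $((u_0,0),(v_0,w(R)))$ satisfies $(t,\{R\},t')$ in $\mathcal I'$, so it belongs to every $S\in\rho$. Since $R$ is the only role of weight $w(R)$, it follows that $R\sqsubseteq^*S$. ∎
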